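# Lifted Convexity Inequalities for Separable Piecewise Linear Optimization: Concave Seeds, Facets, and a Complete Description

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the first family of lifted convexity inequalities of Zhao and de Farias for the *separable piecewise linear optimization knapsack polytope*. The new class consists of the inequalities lifted from a concave increasing seed at a vector of breakpoints that leaves slack in the knapsack. For this class, and for knapsack coefficients of either sign, we give necessary and sufficient conditions for validity and for defining a facet. Both can be tested in polynomial time. In particular, we determine exactly which inequalities of the original family define facets. When every variable has at most one breakpoint strictly between zero and the normalized capacity, the class yields a complete and explicit linear description of the polytope.

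Keywords: piecewise linear optimization, knapsack problem, special ordered set, sequence independent lifting, facet, convex hull

## 1 Introduction

Nonconcave piecewise linear objectives model economies of scale and approximate more general nonlinear functions. In the separable case the problem is

$$\text{maximize } \sum_{i\in N}\pi_i(x_i)\quad\text{s.t.}\quad Ax\le \bar b,\quad x_i\in[0,u_i],\ i\in N,$$

where $N=\{1,\dots,n\}$ and each $\pi_i$ is continuous and piecewise linear. It is commonly formulated by writing $x_i$ as a convex combination of its breakpoints. The weights must form a *special ordered set of type 2* (SOS2) [2], meaning that their support is one index or two consecutive indices. See [8] for mixed-integer formulations of this condition.

Cutting planes for the problem come from the convex hull $P$ of a single-row relaxation. Theorem 1 of Zhao and de Farias [12] gives a large family of valid inequalities for $P$, the *lifted convexity inequalities*. It also gives a sufficient facet condition, which applies only when the row has no negative coefficient.

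We improve this theorem in three ways.

1. We replace the convexity constraint by an arbitrary concave increasing *seed*, which may involve any number of variables and slopes. For all the resulting inequalities we characterize validity and facets, with no restriction on signs (Theorem 1).
2. For seeds with one slope, the facet condition reduces to the connectivity of an explicit graph (Theorem 2). It follows that the condition of [12] is necessary when the coefficients are positive. We also obtain the exact condition for mixed signs (Corollary 2).
3. When each variable has at most one breakpoint strictly between zero and the normalized capacity, we describe $P$ completely (Theorem 3). On some such instances with $n=2m-1$, the new class contains at least $m!$ facets, while the original family has at most $n2^{n-1}$ members.

Section 2 reviews the literature and normalizes the problem. Section 3 treats concave seeds, Section 4 treats seeds with one slope, and Section 5 gives the complete description. Section 6 adapts a known rounding argument to compare the strength of the old and new inequalities. Section 7 lists open questions.

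## 2 Previous Work, Assumptions, and Notation

Let $N=N^+\cup N^-$ be a partition, and let $0=a_i^0<\dots<a_i^{T_i}$ for $i\in N$. The polytope $P$ is the convex hull of the vectors $\lambda\ge0$ such that each $(\lambda_i^0,\dots,\lambda_i^{T_i})$ is SOS2 and sums to one, and

$$\sum_{i\in N^+}\sum_k a_i^k\lambda_i^k-\sum_{i\in N^-}\sum_k a_i^k\lambda_i^k\le b. \tag{1}$$

We regard $\lambda_i^0$ as a slack variable, and we write $y^+=\max\{y,0\}$.

Keha, de Farias, and Nemhauser [9] introduced lifted convexity and cover inequalities for $P$, and Zhao and de Farias [12] generalized both. In [12], $T_i=T$ for all $i$. Their Theorem 1 can be stated as follows.

Choose $j\in N^+$, $s\in\{1,\dots,T\}$, and $m_l\in\{0,\dots,T\}$ for $l\in N^-$. Put $b'=b+\sum_{l\in N^-}a_l^{m_l}$. Suppose that $\delta=b'-a_j^s>0$ and that $I=\{i\in N^+\setminus\{j\}:a_i^T>\delta\}$ is nonempty. For $i\in I$ let $\alpha_i^k=(a_i^k-\delta)^+$, with one modification if $a_i^{k-1}<\delta<a_i^k$ for some $k$: either reset $\alpha_i^k=0$ or, provided $k>1$, reset $\alpha_i^{k-1}=a_i^{k-1}-\delta$. Then

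$$\sum_k\min\{a_j^k,a_j^s\}\lambda_j^k+\sum_{i\in I}\sum_k\alpha_i^k\lambda_i^k-\sum_{l\in N^-}\sum_k(a_l^k-a_l^{m_l})^+\lambda_l^k\le a_j^s \tag{2}$$

is valid for $P$. It defines a facet if $N^-=\emptyset$ and, for every $k\in\{1,\dots,s-1\}$, there are $i\in I$ and $h\ge2$ with

$$a_i^{h-1}<b-a_j^k<a_i^h\quad\text{and}\quad\alpha_i^{h-1}=a_i^{h-1}-\delta. \tag{3}$$

Several of our tools come from other knapsack sets. The link between superadditivity and sequence independent lifting is due to Wolsey [11]; see also Gu et al. [7] and Atamtürk [1]. Lemma 1 below is a continuous form of Weismantel's weight inequality [10]. After adding the slack of the row, it becomes the knapsack-cover inequality of Carr et al. [3], which Fielbaum et al. [6] extended to nonlinear costs. Del Pia et al. [4] use packs to derive facets for knapsacks with special ordered sets of type 1. Dey and Kocuk [5] study the related convexification of separable powers over a simplex. We know of no earlier exact facet condition for (2), and of no earlier description of $P$ for the class in Section 5.

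**Normalization.** Let $x_i=\sum_ka_i^k\lambda_i^k$ for $i\in N^+$, and $x_i=a_i^{T_i}-\sum_ka_i^k\lambda_i^k$ for $i\in N^-$. Then (1) becomes

$$\sum_{i\in N}x_i\le B,\qquad\text{where } B=b+\sum_{i\in N^-}a_i^{T_i}. \tag{4}$$

Denote the breakpoints of $x_i$ by $0=d_i^0<\dots<d_i^{T_i}=u_i$. The closed intervals between consecutive breakpoints are the *segments* of $x_i$.

We assume that $d_i^{T_i-1}<B$ for all $i$, which follows from the standing assumptions of [12]. If $u_i>B$, we move the last breakpoint to $B$. This is an invertible affine change of the weights. From now on $u_i\le B$, and $\lambda_i^k$ is the weight of $d_i^k$, except in (2).

Let $X=\{x:0\le x_i\le u_i\ \forall i,\ \sum_ix_i\le B\}$. Each $x\in X$ determines its weights, so we treat $x$ as a point of $P$. Let $V_i$ be the space of continuous functions on $[0,u_i]$ that are affine on each segment. For $f_i\in V_i$ put $f_i[\lambda]=\sum_kf_i(d_i^k)\lambda_i^k$.

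Every linear inequality in $\lambda$ has the form $\sum_if_i[\lambda]\le0$. It is valid for $P$ iff

$$f(x):=\sum_{i\in N}f_i(x_i)\le0 \tag{5}$$

holds on $X$. A function of this form that vanishes on $X$ has constant components, because $X$ contains the interval $[0,u_i]$ on each axis. Hence $P$ is full-dimensional.

**Definition 1** A *pack* is a vector $p$ of breakpoints with slack $\delta=B-\sum_ip_i>0$. Inequality (5) is *seeded at* the pack $p\ne0$ if, for every $i$, $f_i(p_i)=0$ and $f_i$ is concave and strictly increasing on $[0,p_i]$. The restrictions of the $f_i$ to these intervals form the *seed*, and the segments in them are the *seed segments*. □

**Lemma 1** *Let $v\in\mathbb R^n$ and $\varepsilon=B-\sum_iv_i>0$. Every $x\in X$ satisfies*

$$\sum_i\big[(x_i-v_i-\varepsilon)^+-(v_i-x_i)^+\big]\le0.$$

*Equality holds iff either $x\ge v$, or $\sum_lx_l=B$ and there is an $i$ with $x_i>v_i+\varepsilon$ and $x_l\le v_l$ for all $l\ne i$.*

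**Proof** Let $y=x-v$ and $E=\{i:y_i>\varepsilon\}$. The left-hand side is

$$\sum_{i\in E}y_i-|E|\varepsilon+\sum_{l\notin E}\min\{y_l,0\}.$$

If $E=\emptyset$, this is at most $0$, with equality iff $y\ge0$. Otherwise it is at most $\sum_iy_i-\varepsilon\le0$. Equality then holds iff $|E|=1$, $y_l\le0$ outside $E$, and $\sum_iy_i=\varepsilon$. □

The next lemma shows that concavity is the only real restriction in Definition 1.

**Lemma 2** *Every facet of $P$ other than one defined by (4) contains a pack. Suppose that the facet defined by (5) contains a pack $p$, and that each $f_i$ is concave on $[0,p_i]$. Then the inequality is seeded, or it is a multiple of $\lambda_i^k\ge0$ for some $i$ and some $k\ge1$.*

**Proof** Such a facet contains an $x\in X$ with $\sum_ix_i<B$. If $x_i$ is interior to a segment, it can be moved slightly in both directions, so $f_i$ is constant on that segment. Rounding all these coordinates down gives a pack in the facet.

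For the second statement, shift constants so that $f_i(p_i)=0$. Lowering one coordinate of $p$ shows that $f_i\le0$ on $[0,p_i]$. By concavity, $f_i$ is nondecreasing there. Replace each $p_i$ by the smallest zero of $f_i$, which is a breakpoint.

If now $p\ne0$, the inequality is seeded at $p$. If $p=0$, the points on the axes show that $f_i\le0$ for all $i$. Then (5) is a nonnegative combination of the inequalities $\lambda_i^k\ge0$, $k\ge1$. Being a facet, it is a multiple of one of them. □

## 3 Lifted Convexity Inequalities with Concave Seeds

Fix a seed at $p$. Let $\sigma_1<\dots<\sigma_r$ be its distinct slopes, and put $\sigma_0=0$ and $\rho_t=\sigma_t-\sigma_{t-1}$. Let $[0,p_i^t]$ be the union of the seed segments of $x_i$ with slope at least $\sigma_t$, with $p_i^t=0$ if there are none. Thus $p^1=p$, and we set $p^{r+1}=0$. On $[0,p_i]$ we have $f_i(z)=-\sum_t\rho_t(p_i^t-z)^+$. Define

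$$q_i^t=B-\sum_{l\ne i}p_l^t\quad(1\le t\le r+1),\qquad\varphi_i(z)=\sum_{t=1}^r\rho_t(z-q_i^t)^+.$$

Note that $p_i+\delta=q_i^1\le\dots\le q_i^{r+1}=B$. The *contact set* of $f_i$ is

$$Z_i=\{z\in[p_i,u_i]:f_i(z)=\varphi_i(z)\}.$$

List the seed segments by nondecreasing slope, with the segments of each variable appearing from right to left. Concavity makes this possible. For $z\in[p_i,u_i]$, obtain the point $x(i,z)\in X$ from $p$ in two steps. First raise $x_i$ to $z$. Then lower the other coordinates through their seed segments, in the order of the list, by a total of $(z-q_i^1)^+$.

Let $G_i$ be the set of $z\in[p_i,u_i]$ such that either $z$ is a breakpoint of $x_i$, or $z\ge q_i^1$ and all the other coordinates of $x(i,z)$ are breakpoints. It has at most $1+\sum_lT_l$ elements.

**Definition 2** Let $[\alpha,\alpha']$ and $[\beta,\beta']$ be seed segments of distinct variables $x_l$ and $x_{l'}$, both of slope $\sigma_t$. They are *linked* if there are $i\notin\{l,l'\}$ and $z\in Z_i$ with

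$$\alpha+\beta+\sum_{h\notin\{i,l,l'\}}p_h^{t+1}<B-z<\alpha'+\beta'+\sum_{h\notin\{i,l,l'\}}p_h^t. \tag{6}$$

□

**Theorem 1** *Let (5) be seeded at $p$.*

*(a) It is valid for $P$ iff $f_i(z)\le\varphi_i(z)$ for all $i\in N$ and $z\in[p_i,u_i]$. It suffices to check $z\in G_i$.*

*(b) Suppose that it is valid. It defines a facet of $P$ iff the multiples of $f$ are the only solutions $g=\sum_ig_i$, with $g_i\in V_i$ and $g_i(p_i)=0$, of the linear system*

$$g(x(i,z))=0\quad\forall i\in N,\ z\in Z_i\cap G_i, \tag{7}$$

$$g\text{ has equal slopes on any two linked segments.} \tag{8}$$

*For rational data, both conditions can be tested in polynomial time.* □

The function $\varphi_i$ depends only on the seed. So part (a) says that the variables can be lifted above $p$ independently of one another. Let $M_i$ be the polyhedron of functions on $[p_i,u_i]$ that are restrictions of members of $V_i$, vanish at $p_i$, and are at most $\varphi_i$.

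**Corollary 1** *If a seeded inequality defines a facet, then the restriction of each $f_i$ to $[p_i,u_i]$ is a vertex of $M_i$.*

**Proof** Otherwise, by (a), $f$ is the midpoint of two distinct valid inequalities with the same nonzero seed. These are not proportional. □

Inequality (2) is seeded, with a single slope (see Section 4). The second family of [12, Theorem 2] is also seeded whenever $a_j^s<b'$. Here is an inequality that belongs to neither family.

**Example 1** Let $n=3$, $N^-=\emptyset$, and $B=10$, and let every variable have breakpoints $0,4,10$. Take $p=(4,4,0)$, with slope $1$ for $x_1$ and slope $2$ for $x_2$. Then $\varphi_3(z)=(z-2)^++(z-6)^+$. Take $f_3(z)=2(z-4)^+$, and let $f_1$ and $f_2$ vanish on $[4,10]$. After division by $4$, we obtain the valid inequality

$$\lambda_1^1+\lambda_1^2+2\lambda_2^1+2\lambda_2^2+3\lambda_3^2\le3. \tag{9}$$

It defines a facet. Indeed, it is tight at $x=(4,4,0)$, $(6,4,0)$, $(4,6,0)$, $(4,4,2)$, $(0,4,6)$, and $(0,0,10)$, whose weight vectors are affinely independent. □

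**Proof of Theorem 1** For $z\in[p_i,u_i]$ with $q_i^t<z\le q_i^{t+1}$, define

$$R(i,z)=\Big\{x:\ x_i=z,\quad p_l^{t+1}\le x_l\le p_l^t\ \ \forall l\ne i,\quad\sum_lx_l=B\Big\}.$$

This set lies in $X$ and contains $x(i,z)$. On it, $\sum_{l\ne i}(p_l^h-x_l)^+=(z-q_i^h)^+$ for $h=1,\dots,r$. Therefore

$$f(x)=f_i(z)-\varphi_i(z)\quad\text{for }x\in R(i,z). \tag{10}$$

The same identity holds for $x=x(i,z)$ when $z\le q_i^1$. This proves necessity in (a).

For sufficiency, let

$$\Psi_i(z)=\sum_{t=1}^r\rho_t\big[(z-q_i^t)^+-(p_i^t-z)^+\big].$$

This function equals $f_i$ on $[0,p_i]$ and $\varphi_i$ on $[p_i,u_i]$. Apply Lemma 1 with $v=p^t$, for which $v_i+\varepsilon=q_i^t$, and sum with weights $\rho_t$. We get

$$f(x)\le\sum_i\Psi_i(x_i)\le0\qquad\forall x\in X. \tag{11}$$

Between consecutive points of $G_i$, each coordinate of $x(i,z)$ is affine in $z$ and stays in one segment. So $g(x(i,z))$ is affine there for every $g$. Taking $g=f$ completes (a).

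Now let $f$ be valid. The function $f(x(i,z))$ is nonpositive, so its zero set $Z_i$ is a union of points of $G_i$ and of intervals between consecutive points of $G_i$. Hence (7) is equivalent to

$$g(x(i,z))=0\quad\forall i\in N,\ z\in Z_i. \tag{12}$$

The description of $Z_i$ also shows that (6) can be tested in polynomial time. The system (7)–(8) has polynomial size, so the last assertion will follow from (b).

Let $F=\{x\in X:f(x)=0\}$. Since $P$ is full-dimensional, (b) follows once we show that $g$ vanishes on $F$ iff it satisfies (8) and (12).

*Necessity of (8) and (12).* Suppose that $g$ vanishes on $F$. Then (12) holds by (10). Consider a linked pair. Condition (6) implies $q_i^t<z<q_i^{t+1}$. It also gives a point of $R(i,z)\subseteq F$ with $x_l\in(\alpha,\alpha')$ and $x_{l'}\in(\beta,\beta')$. Moving a small amount from $x_l$ to $x_{l'}$ keeps this point in $F$, which proves (8).

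*Claim. If $g$ satisfies (8), $z\in Z_i$, and $z>q_i^1$, then $\sum_{l\ne i}g_l(x_l)$ is constant on $R(i,z)$.*

We may assume that $R(i,z)$ is not a single point. Let $A=\{l\ne i:p_l^{t+1}<p_l^t\}$. Then $|A|\ge2$, and the hyperplane defining $R(i,z)$ meets the interior of the box $\prod_{l\in A}[p_l^{t+1},p_l^t]$. So the points at which no $x_l$, $l\in A$, is a breakpoint are dense in $R(i,z)$.

At such a point, the segments containing these coordinates are pairwise linked. Thus $g$ has the same slope on all of them, and it is constant on the part of $R(i,z)$ that lies in their product. There are finitely many such parts. By continuity and the convexity of $R(i,z)$, the claim follows.

*Sufficiency of (8) and (12).* Let $x\in F$. Both inequalities in (11) are tight. Hence $x_i\in Z_i$ whenever $x_i\ge p_i$, and Lemma 1 is tight for every $p^t$.

If $x\ge p$, then $x_i\le q_i^1$ for all $i$. In this case $g(x)=\sum_ig(x(i,x_i))=0$.

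Otherwise, tightness for $p^1$ gives $\sum_lx_l=B$ and an index $i$ with $z:=x_i>q_i^1$ and $x_l\le p_l$ for $l\ne i$. Choose $t$ with $q_i^t<z\le q_i^{t+1}$. Tightness for $p^t$ gives $x_l\le p_l^t$ for $l\ne i$. No coordinate $x_h$ exceeds $q_h^{t+1}$, so tightness for $p^{t+1}$ gives $x\ge p^{t+1}$; for $t=r$ this is trivial. Thus $x\in R(i,z)$, and the claim yields $g(x)=g(x(i,z))=0$. □

## 4 Seeds with One Slope

In this section $f_i(z)=z-p_i$ on $[0,p_i]$. Writing $q_i=p_i+\delta$, we have $\varphi_i(z)=(z-q_i)^+$. We single out three types of functions on $[p_i,u_i]$.

If $q_i\ge u_i$ or $q_i$ is a breakpoint, the *exact* function is $f_i=\varphi_i$. It has $Z_i=[p_i,u_i]$.

Otherwise $d_i^{k-1}<q_i<d_i^k$ for some $k$. We then let $f_i$ agree with $\varphi_i$ at all breakpoints in $[p_i,u_i]$ but one, which we call *exceptional*.

- The *flat* function has $f_i(d_i^k)=0$. Here $Z_i=[p_i,q_i]\cup[d_i^{k+1},u_i]$, where the second interval is absent if $k=T_i$.
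- The *steep* function exists when $d_i^{k-1}>p_i$, and has $f_i(d_i^{k-1})=d_i^{k-1}-q_i$. Here $Z_i=[p_i,d_i^{k-2}]\cup[q_i,u_i]$.

If every $f_i$ has one of these types, we call (5) a *unit inequality*. Unit inequalities are valid by Theorem 1.

Given a unit inequality, let $H$ be the graph on the seed segments with two kinds of edges.

- (E1) Linked segments are adjacent.
- (E2) Two seed segments of $x_l$ with common endpoint $v$ are adjacent if there is an $i\ne l$ such that $p_h=0$ for all $h\notin\{i,l\}$, and $B-v$ is a point of $Z_i$ that is not a breakpoint of $x_i$.

**Theorem 2** *A seeded inequality whose seed slopes all equal $1$ defines a facet of $P$ iff it is a unit inequality and $H$ is connected.* □

Inequality (2) is seeded at the pack

$$p_j=a_j^s,\qquad p_i=0\ \ (i\in N^+\setminus\{j\}),\qquad p_l=a_l^T-a_l^{m_l}\ \ (l\in N^-).$$

The slack of this pack is $\delta=b'-a_j^s$, and all seed slopes are $1$. The functions of the variables in $N^+\setminus\{j\}$ are exact, flat, or steep. The functions of the variables in $N^-\cup\{j\}$ vanish above $p$.

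**Corollary 2** *Inequality (2) defines a facet of $P$ iff*

*(i) $a_j^{T-1}<b'$, and $a_l^{m_l}-a_l^1<\delta$ for all $l\in N^-$; and*

*(ii) $H$ is connected.*

*If $N^-=\emptyset$, these conditions are equivalent to (3) holding for all $k<s$.*

*Suppose instead that $m_l<T$ for some $l\in N^-$, that (i) holds, and that some $i\in I$ with the largest $a_i^T$ has an exact or steep function. Then (ii) is equivalent to*

$$a_i^T-\delta>\max\Big\{a_j^s-a_j^1,\ \max_{l\in N^-}\big(a_l^{T-1}-a_l^{m_l}\big)\Big\}. \tag{13}$$

□

When (i) fails, Theorem 1 strictly strengthens (2): the offending zero functions can be replaced by exact or flat ones. The next two examples illustrate the corollary and the greater reach of the theorem.

**Example 2** We use the data of [12, Example 1]. Here $N^+=\{1,2\}$, $N^-=\{3,4\}$, and $b=10$. The positive breakpoints are $(2,6,8)$, $(5,9,20)$, $(4,6,8)$, and $(2,5,8)$. Take $j=s=1$, and let $f_2$ be exact or steep. Condition (i) always holds, and (13) reads

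$$12-a_3^{m_3}-a_4^{m_4}>\max\{0,\ 6-a_3^{m_3},\ 5-a_4^{m_4}\}.$$

This holds iff $m_3,m_4\le2$. These nine choices are exactly the facets listed in that example, none of which is covered by the facet condition of [12]. □

**Example 3** Let $n=3$, $N^-=\emptyset$, and $B=14$, with breakpoints $0,4,6,10$ for every variable. At $p=(4,4,4)$ all three functions are exact, and $H$ is a triangle. Hence

$$\sum_{i=1}^3(\lambda_i^1+\lambda_i^2+2\lambda_i^3)\le3$$

defines a facet. Each variable both belongs to the seed and is lifted to positive values above it. This never happens in (2). □

**Proof of Theorem 2** The polyhedron $M_i$ is defined by $f_i\le\varphi_i$ at the breakpoints and, if $q_i<u_i$, by $f_i(q_i)\le0$. The last constraint matters only when $d_i^{k-1}<q_i<d_i^k$, and it then involves only the values at these two breakpoints. In the plane of these values the vertices are $(0,0)$ and $(d_i^{k-1}-q_i,\ d_i^k-q_i)$. The second is absent if $d_i^{k-1}=p_i$. So the vertices of $M_i$ are the exact, flat, and steep functions. By Corollary 1, we may assume that (5) is a unit inequality.

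We use one observation twice. If $z\in Z_i$, $z>q_i$, and $z$ is not a breakpoint, then $Z_i$ contains a neighborhood of $z$.

Suppose that $H$ is connected, and let $g$ satisfy (8) and (12). For an edge (E2), we have $B-v>q_i$, and (12) gives $g_i(z)+g_l(B-z)=0$ near $z=B-v$. Since $g_i$ is affine there, $g_l$ has the same slope on both sides of $v$. Together with (8), this shows that $g$ has one slope on all seed segments.

After subtracting a multiple of $f$, we may assume that $g$ vanishes on the seed. Then (12) says that $g_i=0$ on $Z_i$. The set $Z_i$ contains all nonexceptional breakpoints in $[p_i,u_i]$. If there is an exceptional one, $Z_i$ also contains a nondegenerate piece of a segment ending at it. Hence $g=0$, and (5) defines a facet.

Now suppose that $H$ is disconnected. Define $g$ on the seed by $g_l(p_l)=0$, with slope $1$ on one component of $H$ and slope $0$ elsewhere. Then (8) holds. Put

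$$\gamma_i(z)=-\sum_{l\ne i}g_l(x_l(i,z)),\qquad z\in[p_i,u_i].$$

This function is continuous, and it vanishes for $z\le q_i$. We show that it is affine near every $z\in Z_i$ with $z>q_i$ that is not a breakpoint of $x_i$. For such a $z$ we have $q_i<z<B$, so some $l\ne i$ has $p_l>0$.

- If there is exactly one such $l$, then $\gamma_i(z)=-g_l(B-z)$. By (E2), this has no kink at $z$.
- If there are at least two, choose a point of $R(i,z)$ with some $x_l$, $l\neq i$, interior to a seed segment. Changing only $x_i$ and $x_l$ gives a point of $R(i,z')$ for every $z'$ near $z$. By the claim in the proof of Theorem 1, $\gamma_i(z')$ can be evaluated at this point. So it is affine in $z'$.

Extend $g_i$ by setting $g_i=\gamma_i$ at the nonexceptional breakpoints in $[p_i,u_i]$. Choose the exceptional value, if there is one, so that $g_i(q_i)=0$. By what we have just shown, $g_i=\gamma_i$ on $Z_i$, which is (12). Since $g$ has seed slopes $0$ and $1$, it is not a multiple of $f$. So (5) does not define a facet. □

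**Proof of Corollary 2** The zero function on $[p_l,u_l]$ is one of the three types iff $q_l>d_l^{T-1}$. For $l=j$ and for $l\in N^-$, this is condition (i). Theorem 2 now gives the first statement.

If $N^-=\emptyset$, then (i) is automatic, and $H$ has only edges (E2). It is connected iff, for each $k<s$, the number $z=b-a_j^k>\delta$ is a non-breakpoint in $Z_i$ for some $i\in I$. This means that $f_i(z')=z'-\delta$ on the whole segment containing $z$, which is (3).

For the last statement, note that at least two coordinates of $p$ are positive. Under (i), only the variables in $I$ have contact points above $q_i$. Hence there are no edges (E2). Condition (13) says that $u_i-\delta>p_l-d_l^1$ for all $l$ with $p_l>0$.

If this fails for $l$, then the right-hand inequality in (6) fails for the segment $[0,d_l^1]$ and every possible $z$. That segment is then isolated in $H$.

If it holds, take any seed segment $[\alpha,\alpha']$ of $x_l$ and the last seed segment $[\beta,p_{l'}]$ of another variable. Condition (6) becomes

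$$\delta+p_l-\alpha'<z<B-\alpha-\beta.$$

This interval is nonempty, and its left end lies in $[\delta,u_i)$. So it meets $(\delta,u_i]\subseteq Z_i$. Every seed segment is therefore adjacent to the last seed segment of every other variable, and $H$ is connected. □

## 5 A Complete Description

Throughout this section, each variable has at most one breakpoint in $(0,B)$. That is, either $T_i=1$, or $T_i=2$ and $u_i=B$. Let $N_2=\{i:T_i=2\}$ and $w_i=d_i^1$, and write $w(J)=\sum_{l\in J}w_l$.

With two breakpoints in $(0,B)$, optimization over $P$ is already NP-hard. To see this, take breakpoints $0,u_i/2,u_i$ with objective values $0,0,u_i$. The optimum equals $B$ iff some subset of the $u_i$ sums to $B$.

We construct inequalities in three steps.

1. Choose disjoint nonempty sets $J_1,\dots,J_r\subseteq N$, $r\ge1$, whose union $J$ has $\delta=B-w(J)>0$. Put $q^t=\delta+w(J_1\cup\dots\cup J_{t-1})$ for $t=1,\dots,r+1$.

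2. Choose $\delta=\xi_1<\dots<\xi_r$ with $\xi_t<q^t$ for $t\ge2$. Put
$$\sigma_t=\prod_{h=2}^t\frac{q^h-\xi_{h-1}}{q^h-\xi_h},\qquad\ell_t(z)=\sigma_t(z-\xi_t),\qquad\varphi=\max\{0,\ell_1,\dots,\ell_r\}.$$

3. For each $i\in N_2\setminus J$, choose a line $\hat f_i$. It is either some $\ell_t$ with $\xi_t>w_i$, or the *tangent*
$$\hat f_i(z)=(z-w_i)\min\Big\{\frac{\varphi(q^t)}{q^t-w_i}:\ 1\le t\le r+1,\ q^t>w_i\Big\}.$$

If $w_i=\xi_t$, the tangent is $\ell_t$. The resulting inequality is

$$\sum_{i\in N_2\setminus J}\big(\hat f_i(w_i)\lambda_i^1+\hat f_i(B)\lambda_i^2\big)\le\sum_{t=1}^r\sigma_t\sum_{l\in J_t}w_l\lambda_l^0. \tag{14}$$

It is a lifting of a weighted sum of the convexity constraints $\lambda_l^0\ge0$.

**Theorem 3** *Suppose that each variable has at most one breakpoint in $(0,B)$. Inequality (14) is valid for $P$. It defines a facet iff both of the following hold.*

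*(C1) For every $t\ge2$, some $i\in N_2\setminus J$ has $w_i=\xi_t$ and $\hat f_i=\ell_t$.*

*(C2) Either $|J_1|=1$, or $\hat f_i=\ell_1$ for some $i\in N_2\setminus J$.*

*Moreover, $P$ is given by (4), the inequalities $\lambda_i^k\ge0$ with $k\ge1$, and the finitely many inequalities (14) that satisfy (C1) and (C2).* □

Inequality (9) arises from $J_1=\{1\}$, $J_2=\{2\}$, and $\xi_2=w_3=4$. The following example shows how much of $P$ the family (2) can miss.

**Example 4** Let $n=2m-1$, $N^-=\emptyset$, and $B=2m+1$, with $T_i=2$ and $u_i=B$ for all $i$. The first $m$ variables have $w_i=2$. The others have $w_i=2,4,\dots,2m-2$.

Take the first $m$ variables, in any order, as singletons $J_1,\dots,J_m$. Then $q^t=2t-1$. Take $\xi_t=2t-2$ for $t\ge2$, and use tangents in step 3. Conditions (C1) and (C2) hold. The $\sigma_t$ are distinct, so we obtain $m!$ different facets.

In (2) we must have $s=1$, and each variable other than $x_j$ offers at most two choices. So there are at most $n2^{n-1}$ such inequalities. □

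**Proof of Theorem 3** Every pack has $p_i\in\{0,w_i\}$, so every member of $V_i$ is affine on $[0,p_i]$. By Lemma 2, every facet other than (4) and $\lambda_i^k\ge0$ is seeded. It therefore suffices to determine the seeded facets.

*The seed.* Let $J=\{l:p_l>0\}$. Scale the seed so that $\sigma_1=1$, and let $J_t$ be the set of variables with slope $\sigma_t$. For $i\notin J$ we have $q_i^t=q^t$, and $\varphi_i$ is a function $\varphi$ that does not depend on $i$. It vanishes on $[0,\delta]$, and on $[q^t,q^{t+1}]$ it coincides with a line $\ell_t(z)=\sigma_t(z-\xi_t)$.

Here $\xi_1=\delta$. For $t\ge2$, continuity gives

$$\sigma_t(q^t-\xi_t)=\sigma_{t-1}(q^t-\xi_{t-1})>0.$$

So $\sigma_{t-1}<\sigma_t$ is equivalent to $\xi_{t-1}<\xi_t<q^t$. Thus steps 1 and 2 parametrize all seeds, up to scaling.

*The vertices of $M_i$.* If $i\in J$ or $T_i=1$, then $[p_i,u_i]$ contains at most one segment. Since $\varphi_i\ge0$ and $\varphi_i$ vanishes near $p_i$, the only vertex of $M_i$ is zero.

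Let $i\in N_2\setminus J$. Then $f_i$ is determined by the line $\hat f_i$ with which it agrees on $[w_i,B]$. The condition $f_i\le\varphi$ is equivalent to

$$\hat f_i(w_i)\le0\quad\text{and}\quad\hat f_i(q^t)\le\varphi(q^t)\ \text{ for all }q^t>w_i.$$

A vertex with $\hat f_i(w_i)=0$ is the tangent. A vertex with $\hat f_i(w_i)<0$ touches the convex function $\varphi$ at two of the points $q^t$. It is then some $\ell_t$, and $\xi_t>w_i$. Conversely, all these lines satisfy the displayed conditions.

By Theorem 1(a), every inequality (14) is valid. By Corollary 1, every seeded facet has the form (14).

*The facet condition.* We solve (8) and (12). Let $\tau_l$ be the slope of $g_l$ on $[0,w_l]$, for $l\in J$. If $i\in J$ or $T_i=1$, then $Z_i$ has no point above $q_i^1$. Such an $i$ creates no links, and (12) only forces $g_i=0$ on $[p_i,u_i]$.

For $i\in N_2\setminus J$ there are three cases.

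(A) *The line $\hat f_i$ is none of the $\ell_t$.* It is then the tangent, and $w_i\ne\delta$. If $w_i<\delta$, then $Z_i=[0,\delta]$. If $w_i>\delta$, then $Z_i=[0,\delta]\cup\{q^t\}$ for a single $q^t>w_i$. In both situations $i$ creates no links, and (12) determines $g_i$ uniquely without restricting $\tau$.

(B) *$\hat f_i=\ell_t$ and $\xi_t>w_i$.* Then $Z_i=\{0\}\cup[q^t,q^{t+1}]$. By (6), all the seed segments of $J_t$ are pairwise linked, so $\tau$ has a common value $\bar\tau_t$ on $J_t$. Equation (12) determines $g_i$ uniquely, through
$$g_i(z)=\bar\tau_t(z-q^t)+\sum_{l\in J_1\cup\dots\cup J_{t-1}}\tau_lw_l\qquad\text{on }[w_i,B].$$
It imposes nothing further.

(C) *$\hat f_i=\ell_t$ and $\xi_t=w_i$.* Then $Z_i=[0,\delta]\cup[q^t,q^{t+1}]$. We get the conclusions of (B), and in addition $g_i(w_i)=0$. This last equation is
$$\bar\tau_t(q^t-\xi_t)=\sum_{l\in J_1\cup\dots\cup J_{t-1}}\tau_lw_l. \tag{15}$$
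It is trivial for $t=1$. For $t\ge2$ it determines $\bar\tau_t$ from the slopes on $J_1,\dots,J_{t-1}$.

The system in $\tau$ is triangular, so we can count its degrees of freedom one set at a time. A set $J_t$ with $t\ge2$ contributes none if case (C) occurs for $t$, and at least one otherwise. The set $J_1$ contributes one if some $\hat f_i=\ell_1$, and $|J_1|$ otherwise. Hence the solution space has dimension one iff (C1) and (C2) hold. Theorem 1(b) completes the proof. □

## 6 Strength of the Unit Inequalities

We return to arbitrary breakpoints. Let $\pi_i\in V_i$ with $\pi_i(0)=0$, and let $L\ge0$ be at least every slope of every $\pi_i$. Then $LB$ is a trivial upper bound on $\sum_i\pi_i$ over the linear relaxation. For a subset $Q$ of that relaxation, define the *loss*

$$\Lambda(Q)=LB-\max_{\lambda\in Q}\sum_i\pi_i[\lambda].$$

The first part of the next theorem adapts the rounding argument of Fielbaum et al. [6, Section 2.3], which extends the factor $2$ of [3]. Their relaxation has a variable for each unit of each item. What we add is that the original weights $\lambda$ and packs of breakpoints suffice, thanks to the choice between flat and steep functions.

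**Theorem 4** *Let $Q$ be the linear relaxation strengthened by all unit inequalities. Then $\Lambda(P)\le2\Lambda(Q)$. No constant factor holds if, instead, one adds all the inequalities of Sections 3 and 4 of [12], even for $n=3$, $T=2$, and $N^-=\emptyset$.*

**Proof** Let $\lambda\in Q$. The functions $c_i(z)=Lz-\pi_i(z)$ are nondecreasing. Let $\bar x_0$ be the slack of (4) at $\lambda$, and put $c_0(z)=Lz$. The loss at $\lambda$ is $\Lambda=L\bar x_0+\sum_ic_i[\lambda]$.

It suffices to find $x_0\ge0$ and $x_i\in[0,u_i]$ with total at least $B$ and cost $\sum_{i\ge0}c_i(x_i)\le2\Lambda$. Lowering coordinates until the total is $B$ then gives a point of $X$ with loss at most $2\Lambda$.

Let $y_i^k=\sum_{h\ge k}\lambda_i^h$. Then $c_i[\lambda]$ is the sum, over the segments $[d_i^{k-1},d_i^k]$, of $y_i^k$ times the increase of $c_i$ on the segment. Let $p_i$ be the largest $d_i^k$ with $y_i^k\ge1/2$. The cost of $p$ is at most twice the part of $\Lambda$ that comes from segments below $p$. If $\sum_ip_i\ge B$, we are done. Otherwise $p$ is a pack, with slack $\delta$.

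Cut $[p_i,\min\{q_i,u_i\}]$ into *pieces* at the breakpoints. Give a piece that is a whole segment $[d_i^{k-1},d_i^k]$ the weight $y_i^k$. If the last piece $[d_i^{k-1},q_i]$ is only part of a segment, give it the weight

$$\eta=y_i^k\,\frac{d_i^k-d_i^{k-1}}{q_i-d_i^{k-1}}$$

and select the flat function for $x_i$. The exception is when $d_i^{k-1}>p_i$ and $y_i^{k-1}<\eta$; then use the weight $y_i^{k-1}$ and select the steep function. All other variables receive the exact function. Finally, give $x_0$ the single piece $[0,\delta]$, with weight $\bar x_0/\delta$.

Let $\chi_i(z)=z-p_i-f_i(z)$. The selected inequality reads $\bar x_0+\sum_i\chi_i[\lambda]\ge\delta$. (If $p=0$, this is an identity.) The increments of $\chi_i$ are as follows.

- In the exact case, they are the lengths of the pieces.
- In the flat case, the last piece is counted as its whole segment, and any later increment is nonpositive.
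- In the steep case, the length of the last piece is added to the preceding segment, and later increments are zero.

In each case $\chi_i[\lambda]$ is at most the weighted length of the pieces of $x_i$. So all the pieces together have weighted length at least $\delta$. Their weighted increase in cost is at most the remaining part $\Lambda'$ of $\Lambda$.

If some piece of length $\delta$ has weight at least $1/2$, adding that piece to $p$ finishes the proof. Otherwise all weights are below $1/2$, and they are nonincreasing along each variable.

We can then define random increments $W_i\in[0,\delta]$, $i\ge0$, that end at endpoints of pieces and cover each piece with probability twice its weight. Their total expectation is at least $2\delta$, and their expected cost is at most $2\Lambda'$. Minimize the expected cost over all distributions on these endpoints, subject to total expectation at least $2\delta$.

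This linear program has one constraint beyond a product of simplices. At an optimal vertex, at most one $W_i$ is therefore not deterministic. Setting that one to zero leaves a total increment of at least $\delta$, at cost at most $2\Lambda'$. This proves the first statement.

For the second statement, let $B=2a+1$ with $a\ge2$. The variables $x_1$ and $x_2$ have breakpoints $0,a,B$ and objective $\min\{z,a\}$. The variable $x_3$ has breakpoints $0,1,B$ and objective $(z-1)^+$. With $L=1$, we have $\Lambda(P)=1$. Consider the point whose nonzero weights $\lambda_i^k$, $k\geq 1$, are

$$\lambda_1^1=\lambda_2^1=1,\qquad\lambda_3^1=\lambda_3^2=\theta:=\frac1{B+1}.$$

It satisfies (4), and its loss is $2\theta$. It also satisfies every inequality in question.

- In (2) we have $s=1$, and the terms of $x_j$ add up to at most $a_j^s$. The terms of every other variable add up to at most zero. In particular, for $j\in\{1,2\}$ the steep function of $x_3$ contributes $-a\theta+a\theta=0$.
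- The inequalities of [12, Theorem 2] are $a_j^1\lambda_j^1/(B-\min_{i\ne j}a_i^1)+\sum_i\lambda_i^2\le1$. Their left-hand sides are at most $1/2+\theta$.
- The cover inequalities of [12, Section 4] have nonpositive coefficients on the $\lambda_i^1$, coefficients at most $1$ on the $\lambda_i^2$, and right-hand side at least $1$.

The ratio of the losses is thus at least $(B+1)/2$, which is unbounded. □

## 7 Further Research

We have not tested the new inequalities computationally, and we have not given an exact separation algorithm for the whole class. The proof of Theorem 4 suggests a simple heuristic: round $\lambda$ at $1/2$ and test a single unit inequality.

By Lemma 2, the facets that Theorem 1 does not cover, apart from (4) and nonnegativity, are nonconcave below every pack they contain. It would be useful to know which nonconcave seeds still lift independently. It would also be worthwhile to extend Theorems 2 and 3 to the semi-continuous variables considered in [12].
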